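# A Short Proof of the Power Theorem for Quadratic Tests against High Dimensional Free Alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract**

He, Jaidee and Gao (2020) obtain the limiting distribution of spectrally weighted quadratic statistics under free local alternatives, and deduce that equal weighting is optimal. We give a short, self-contained proof. A Gaussian replacement argument takes the place of martingale limit theory, and two bounds on a projection account for the whole effect of estimating the autoregression. Several of the original conditions become unnecessary, and the limit holds conditionally on the regressors. Read literally, the original statement fails in three boundary cases: diverging kurtosis, weights that are too singular at zero, and vanishing error variance. We give a counterexample and a corrected condition for each.

**Keywords:** High-dimensional linear model; local power; Lindeberg replacement

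**JEL classification:** C12, C22, C55

## 1 Introduction

The F test is unavailable once a regression has more coefficients than observations. Against dense alternatives one can instead add up the squared sample moments between regressors and residuals, as in Goeman et al. (2006). He, Jaidee and Gao (2020), henceforth HJG, study this test in an autoregression with martingale difference errors. Their main result, Theorem 3, gives the local limit for a whole class of weighted statistics. Their Theorem 2 is the unweighted case, and its optimality follows by the Cauchy–Schwarz inequality. A revised article appeared as He et al. (2023). We have not examined its proofs, and all our comparisons refer to the 2020 version.

The original argument rests on nine lemmas. It splits the weighting matrix into triangular halves, controls the sum and the maximum of the conditional variances, and invokes a martingale central limit theorem. It then bounds the estimation error term by term, first under the null and again under the alternative.

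Our proof has three steps. First, a quadratic form with zero diagonal is affine in each error, so we can exchange the errors for Gaussian variables and diagonalize. No conditional variance has to be shown to converge. Second, one computation of three inner products removes the nuisance parameters under both hypotheses at once. Third, the remaining drift is a single spectral integral. The only limit theorem we quote is the continuity theorem for characteristic functions.

The replacement method is due to Lindeberg (1922). Its use for quadratic forms in independent variables goes back to Rotar' (1973); see also Chatterjee (2006) and Mossel et al. (2010). Keeping the martingale past and making the future Gaussian is also classical; see, e.g., Bolthausen (1982). Other limit theorems for quadratic forms in dependent variables are given by Wu and Shao (2007) and Giraitis et al. (2017). From HJG we retain the moving average representation, a second moment bound, and the Cauchy–Schwarz estimate for the deleted diagonal. All three are proved below.

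The printed statement needs three corrections. We replace the clause that lets the kurtosis diverge, and leave the bounded kurtosis case unchanged. We keep the error variance away from zero under the alternative; HJG set it to one in their proofs. Finally, we add a condition on the weight near zero. It is automatic for the unweighted, ridge and F-type statistics, and we show that it is necessary for non-negative weights. Apart from these corrections, our hypotheses are implied by those of HJG.

Section 2 states the results, Section 3 gives the counterexamples, and Section 4 contains the proofs. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{sp}$ for the spectral norm, and $\operatorname{diag}(C)$ for the diagonal part of a matrix $C$.

## 2 Asymptotic theory

Consider the model
$$y_t=\theta_0+\sum_{i=1}^d\theta_iy_{t-i}+x_t^T\beta+\varepsilon_t,\qquad t=1,\dots,n,\tag{2.1}$$
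with $x_t\in\mathbb R^p$, and put $z_t=(1,y_{t-1},\dots,y_{t-d})^T$. The order $d\ge0$ and the coefficients $\theta_1,\dots,\theta_d$ are fixed. Everything else may depend on $n$.

**Assumption 1.**

(a) The errors are adapted to a filtration $\{\mathcal F_t\}$, and $z_1,x_1,\dots,x_n$ are $\mathcal F_0$-measurable. For a constant $\sigma_n>0$ and an $\mathcal F_0$-measurable $\kappa_n\in[3,\infty)$,
$$\mathbb E[\varepsilon_t\mid\mathcal F_{t-1}]=0,\qquad \mathbb E[\varepsilon_t^2\mid\mathcal F_{t-1}]=\sigma_n^2,\qquad \mathbb E[\varepsilon_t^4\mid\mathcal F_0]\le\kappa_n\sigma_n^4.$$

(b) For each $n$, the vectors $(z_t^T,x_t^T)^T$ have a common distribution with finite second moments.

(c) The polynomial $1-\theta_1\lambda-\dots-\theta_d\lambda^d$ has no zero in the closed unit disc.

This follows from Assumption 2 of HJG, after adding 3 to their $\kappa_n$.

Let $X$ and $Z$ have rows $x_t^T$ and $z_t^T$, and let $\widetilde X$ be $X$ with its column means removed. Let $P_Z$ be the projection on the column space of $Z$. Write $\epsilon=(\varepsilon_1,\dots,\varepsilon_n)^T$ and $e=(I-P_Z)(y_1,\dots,y_n)^T$, and set $S_n=\widetilde X^T\widetilde X/n$ and $\underline S_n=\widetilde X\widetilde X^T/n$. For a weight $\delta:[0,\infty)\to\mathbb R$ that is continuous on $(0,\infty)$, define
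$$W_n=\frac1n\widetilde X\delta(S_n)\widetilde X^T,\qquad A_n=W_n-\operatorname{diag}(W_n),\qquad B_n=\frac{A_n}{\sqrt2\,\|A_n\|},$$
where $A_n\neq0$ with probability tending to one. The test statistic is $Q_n(\delta)=e^TB_ne$.

We write $N_n\Rightarrow\mathcal N(0,1)$ if $\sup_x|\mathbb P(N_n\le x\mid\mathcal F_0)-\Phi(x)|\xrightarrow{P}0$. This implies convergence in distribution, and it is unaffected by adding $o_{\mathbb P}(1)$ to $N_n$.

### 2.1 The null distribution

Put $\rho_n=\|B_n\|_{sp}$, $r_t=\sum_sB_n(t,s)^2$ and
$$L_n=\kappa_n^{1/3}\sum_{t=1}^n\Big(r_t^2+\kappa_n\sum_{s=1}^nB_n(t,s)^4\Big)^{2/3}.$$
Since $\sum_tr_t=1/2$, $r_t\le\rho_n^2$ and $\sum_sB_n(t,s)^4\le r_t^2$, we have
$$\Big(\frac{\kappa_n}{16n}\Big)^{1/3}\le L_n\le\kappa_n\rho_n^{2/3},\tag{2.2}$$
where the lower bound uses Jensen's inequality.

**Theorem 1 (Null limit).** *Let Assumption 1 hold, together with the following conditions:*

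*(i) $\rho_n=o_{\mathbb P}(1)$.*

*(ii) $\kappa_n=O_{\mathbb P}(1)$, or more generally $L_n=o_{\mathbb P}(1)$.*

*(iii) $\sum_{t=1}^{n-l}B_n(t+l,t)=o_{\mathbb P}(\sqrt n)$ for each $l\ge1$.*

*If $\beta=0$, then $Q_n(\delta)/\sigma_n^2\Rightarrow\mathcal N(0,1)$.*

Let $\widetilde A_n$ be the lower triangular half of $A_n$. Condition (i) follows from condition (ii) of HJG's Theorem 1, because $\|A_n\|_{sp}\le2\|\widetilde A_n\|_{sp}$. Condition (iii) is their condition (iv) without the absolute values. Their eigenvalue condition on $Z^TZ/n$ is not needed.

For diverging $\kappa_n$, HJG ask that
$$\kappa_n\|\operatorname{diag}(\widetilde A_n^T\widetilde A_n)\|^2=o_{\mathbb P}(\|A_n\|^4).\tag{2.3}$$
Example 1 shows that neither (2.3) nor $L_n=O_{\mathbb P}(1)$ is sufficient. However, (2.3) does imply (ii) when the entries of $B_n$ are evenly spread, in the sense that $\sum_{s,t}B_n(t,s)^4=O_{\mathbb P}(n^{-2})$. Indeed, (2.3) forces $\kappa_n=o_{\mathbb P}(n)$, and Hölder's inequality then gives $L_n=O_{\mathbb P}((\kappa_n/n)^{1/3})$.

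### 2.2 Power against free alternatives

The local alternatives are deterministic vectors $\beta$ with
$$h_n^2:=\frac n{\sqrt p}\|\beta\|^2\to h^2\in(0,\infty).\tag{2.4}$$
Let $\lambda_i$ and $u_i$ be the eigenvalues and orthonormal eigenvectors of $S_n$, and define
$$F_n(x)=\frac1p\sum_{i=1}^p\mathbb 1(\lambda_i\le x),\qquad F_{n,\beta}(x)=\sum_{i=1}^p\frac{(u_i^T\beta)^2}{\|\beta\|^2}\mathbb 1(\lambda_i\le x).$$

**Assumption 2 (Freeness).** $F_{n,\beta}(x)-F_n(x)\xrightarrow{P}0$ for every $x\ge0$.

Put $g(x)=x\delta(x)$, so that $W_n=g(\underline S_n)$. Let $\Lambda$ be a uniformly chosen eigenvalue of $\underline S_n$, with moments taken given $X$. Define
$$\tau_n=\frac1n\operatorname{tr}W_n,\qquad s_n^2=\frac1p\|W_n-\tau_nI\|^2=\frac np\operatorname{var}g(\Lambda),\qquad\varpi_n^2=\frac np\operatorname{var}\Lambda.$$
The drift coefficient of HJG is
$$\varpi_n(\delta)=\frac1{s_n}\int x\,(g(x)-\tau_n)\,dF_n(x)=\varpi_n\operatorname{corr}(g(\Lambda),\Lambda).\tag{2.5}$$
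We measure the contribution of very small eigenvalues by
$$T_n(\eta)=\frac1{s_n}\int_{(0,\eta]}x^2|\delta(x)|\,dF_{n,\beta}(x).$$

**Theorem 2 (Local limit).** *Let Assumption 1, conditions (i)–(iii) of Theorem 1, (2.4) and Assumption 2 hold, together with the following conditions:*

*(i) $p/n\to c\in(0,\infty)$, $\lambda_{\max}(S_n)=O_{\mathbb P}(1)$, and $\mathbb E(x_t^T\xi_n)^4=O(1)$ for all sequences of unit vectors $\xi_n$.*

*(ii) $n^{-1}\sum_t(W_n(t,t)-\tau_n)^2\xrightarrow{P}0$.*

*(iii) $\varpi_n$ and $s_n$ exceed a positive constant with probability tending to one.*

*(iv) $\inf_n\sigma_n>0$.*

*(v) $T_n(\eta_n)\xrightarrow{P}0$ for every deterministic sequence $0<\eta_n\to0$.*

*Then*
$$\frac1{\sigma_n^2}\Big(Q_n(\delta)-\frac{h^2}{\sqrt2}\varpi_n(\delta)\Big)\Rightarrow\mathcal N(0,1).\tag{2.6}$$

Together with Theorem 1, this is the corrected form of HJG's Theorem 3, and $\delta=1$ gives their Theorem 2. Conditions (i)–(iii) are theirs. Their spectral bound on the second moment matrix of the sample mean of the regressors is not needed.

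Condition (v) holds whenever $x^2\delta(x)\to0$ as $x\downarrow0$. This covers $\delta(x)=1$, $1/x$ and $1/(x+a)$ with $a>0$. It holds for every $\delta$ if the positive eigenvalues of $S_n$ stay away from zero. It also holds if $\|W_n\|_{sp}=O_{\mathbb P}(1)$, since $T_n(\eta)\le\eta\|W_n\|_{sp}/s_n$. For non-negative weights it cannot be weakened.

**Proposition 1.** *Suppose that $\delta\ge0$, that $\sigma_n$ is bounded, and that all hypotheses of Theorem 2 other than (v) hold. Then (2.6) implies (v).*

Let $\widehat\sigma^2=e^Te/(n-d-1)$.

**Corollary 1 (Feasible power).** *Under the hypotheses of Theorem 2, for every $\alpha\in(0,1)$,*
$$\mathbb P\big(Q_n(\delta)>\widehat\sigma^2\Phi^{-1}(1-\alpha)\mid X\big)-\Phi\Big(\Phi^{-1}(\alpha)+\frac{h^2\varpi_n(\delta)}{\sqrt2\,\sigma_n^2}\Big)\xrightarrow{P}0.$$
*Under those of Theorem 1 with $\beta=0$, the rejection probability tends to $\alpha$.*

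By (2.5), $\varpi_n(\delta)\le\varpi_n=\varpi_n(1)$. Hence equal weighting maximizes the asymptotic power among weights satisfying these hypotheses.

## 3 Counterexamples

Each example below satisfies the printed hypotheses of HJG's Theorem 3 and violates its conclusion.

Let $d=0$ and $n=2p$, where $p$ is a power of two, and let $H$ be a $p\times p$ Hadamard matrix. For $\lambda\in(0,1]$, take
$$X=\begin{pmatrix}H\\-H\end{pmatrix}\operatorname{diag}(\pm\sqrt\lambda,\pm1,\dots,\pm1),$$
with independent fair signs that are independent of the errors. The rows are identically distributed, with independent, symmetric, bounded entries. Also $\widetilde X=X$ and $S_n=\mathbb Ex_tx_t^T=\operatorname{diag}(\lambda,1,\dots,1)$. If $\delta(1)=1$, then
$$W_n=\frac12\begin{pmatrix}I&-I\\-I&I\end{pmatrix}+(g(\lambda)-1)vv^T,$$
where $v$ has entries $\pm n^{-1/2}$. Thus $W_n$ and $\underline S_n$ have constant diagonals.

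In all three examples $1\le g(\lambda)\le n^{1/4}$. Consequently $\|A_n\|^2\sim n/4$ and $s_n^2,\varpi_n^2\to1/2$. Moreover, $\|\widetilde A_n\|_{sp}$ and each fixed-lag sum $\sum_t|A_n(t+l,t)|$ are $O(n^{1/4})$, and so $\|\widetilde A_n^T\widetilde A_n\|=o(n)$. This verifies all of HJG's conditions on the design.

**Example 1 (Diverging kurtosis).** Take $\lambda=1$, $\delta=1$ and $\beta=0$. Let the law $\nu_a$ put mass $1/(2a)$ at each of $\pm\sqrt a$ and the rest at zero, and set $k=p^{1/3}$. Draw the pairs $(\varepsilon_t,\varepsilon_{t+p})$, $t\le p$, independently, with $\varepsilon_t\sim\nu_k$. Given $\varepsilon_t$, let $\varepsilon_{t+p}\sim\nu_{k^2}$ if $\varepsilon_t\ne0$, and $\varepsilon_{t+p}\sim\nu_1$ otherwise.

Assumption 1 holds with $\sigma_n=1$ and $\kappa_n=k+3$. Hence (2.3) holds and $L_n=O(1)$. Yet
$$Q_n(1)=-p^{-1/2}\sum_{t\le p}\varepsilon_t\varepsilon_{t+p}+o_{\mathbb P}(1),$$
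and all the summands vanish with probability $(1-1/p)^p\to\exp(-1)$. There is no normal limit.

**Example 2 (A singular weight).** Take i.i.d. standard normal errors, $\delta(x)=x^{-3}$ for $x>0$, and $\lambda=n^{-1/8}$. Choose $\beta$ satisfying (2.4) with $\beta_1^2=\lambda\|\beta\|^2$. Then $\sup_x|F_{n,\beta}(x)-F_n(x)|\to0$, but $T_n(\lambda)=1/s_n\to\sqrt2$. By Proposition 1, (2.6) fails, and the proof of that proposition shows that it fails unconditionally too.

**Example 3 (Vanishing variance).** Take $\lambda=1$, $\delta=1$, i.i.d. normal errors with $\sigma_n=1/n$, and $h_n^2=h^2+1/\log n$. Here $A_nX\beta=X\beta/2$, so $Q_n(1)=h_n^2/2+O_{\mathbb P}(n^{-3/4})$. The centering in (2.6) equals $h^2/2$, and the left side diverges.

## 4 Proofs

We drop the subscript $n$ from $A_n$, $B_n$, $\kappa_n$ and $\rho_n$, and write $\mathbb E_0=\mathbb E[\,\cdot\mid\mathcal F_0]$. By (2.2), conditions (i) and (ii) of Theorem 1 give $L_n=o_{\mathbb P}(1)$ and $\kappa=o_{\mathbb P}(n)$.

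### 4.1 Proof of Theorem 1

Throughout this subsection, Assumption 1 and conditions (i)–(iii) of Theorem 1 are in force. Replace $y_t$ by $(y_t-m)/\sigma_n$, where $m=\theta_0/(1-\theta_1-\dots-\theta_d)$. This preserves $P_Z$ and divides $e$, $\epsilon$ and $\beta$ by $\sigma_n$. We therefore take $\theta_0=0$ and $\sigma_n=1$ in this subsection.

**Lemma 1 (Gaussian replacement).** $\epsilon^TB\epsilon\Rightarrow\mathcal N(0,1)$.

*Proof.* Let $\gamma\sim\mathcal N(0,I_n)$ be independent of $\mathcal F_n$. Let $q_t=\xi^TB\xi$ for $\xi=(\varepsilon_1,\dots,\varepsilon_t,\gamma_{t+1},\dots,\gamma_n)^T$. As $B$ has zero diagonal,
$$q_t=U_t+2V_t\varepsilon_t,\qquad q_{t-1}=U_t+2V_t\gamma_t,\qquad V_t=\sum_{s\ne t}B(t,s)\xi_s,$$
where $U_t$ and $V_t$ are determined by $\mathcal F_{t-1}$ and $\gamma_{t+1},\dots,\gamma_n$. Given these, both $\varepsilon_t$ and $\gamma_t$ have mean zero and variance one. We also have
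$$|\exp(ix)-1-ix+x^2/2|\le\min(x^2,|x|^3)\le|x|^{8/3}.$$
Hence, for real $\omega$,
$$\begin{aligned}|\mathbb E_0\exp(i\omega q_t)-\mathbb E_0\exp(i\omega q_{t-1})|&\le|2\omega|^{8/3}\,\mathbb E_0\big(|V_t\varepsilon_t|^{8/3}+|V_t\gamma_t|^{8/3}\big)\\&\le2|2\omega|^{8/3}\kappa^{1/3}(\mathbb E_0V_t^4)^{2/3}.\end{aligned}\tag{4.1}$$
The last step applies Hölder's inequality to $|V_t\varepsilon_t|^{8/3}=(V_t^4\varepsilon_t^2)^{2/3}(\varepsilon_t^4)^{1/3}$ and uses $\mathbb E_0V_t^4\varepsilon_t^2=\mathbb E_0V_t^4$, and likewise for $\gamma_t$.

Now $V_t$ is a sum of martingale differences with conditional variances $B(t,s)^2$. Adding one term at a time, and using $(v+a)^4\le v^4+4v^3a+8v^2a^2+3a^4$, gives
$$\mathbb E_0V_t^4\le8r_t^2+3\kappa\sum_sB(t,s)^4.$$
So the sum of (4.1) over $t$ is $O(L_n)$ for fixed $\omega$.

The eigenvalues $b_j$ of $B$ satisfy $\sum b_j=0$, $\sum b_j^2=1/2$ and $|b_j|\le\rho$. Therefore
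$$\mathbb E_0\exp(i\omega\gamma^TB\gamma)=\prod_j(1-2i\omega b_j)^{-1/2}=\exp\{-\omega^2/2+O(\rho)\}.$$
Every subsequence has a further subsequence along which $L_n+\rho\to0$ almost surely. Along it, the conditional characteristic function of $\epsilon^TB\epsilon$ tends to $\exp(-\omega^2/2)$. The continuity theorem gives convergence of the conditional distribution functions, which is uniform because $\Phi$ is continuous. □

For an $\mathcal F_0$-measurable vector $a$ and matrix $C$, we shall use
$$a^T\epsilon=O_{\mathbb P}(\|a\|),\qquad\epsilon^TC\epsilon=\operatorname{tr}C+O_{\mathbb P}\big(\|C\|+\sqrt\kappa\,\|\operatorname{diag}(C)\|\big).\tag{4.2}$$
To see this, condition on the past of the largest index. Under $\mathbb E_0$, each of the families $\{\varepsilon_t\}$ and $\{\varepsilon_s\varepsilon_t\}_{s<t}$ is then orthonormal, and the variables $\varepsilon_t^2-1$ are orthogonal with second moments at most $\kappa$. Chebyshev's inequality gives (4.2).

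Put $\mu=\widetilde X\beta$ and $u=\epsilon+\mu$. Since $Z$ contains the intercept, $e=u-P_Zu$.

**Lemma 2 (Nuisance parameters).** *If $\mathbb E(x_t^T\beta)^2=O(n^{-1/2})$, then*
$$\|P_Zu\|=O_{\mathbb P}(1),\qquad\|P_ZB\epsilon\|=o_{\mathbb P}(1).$$

*Proof.* Note that $\|\mu\|\le\|X\beta\|=O_{\mathbb P}(n^{1/4})$. Let $\Theta$ be the companion matrix of the autoregression, whose powers decay geometrically. With $\psi_l=\Theta^{l-1}(1,0,\dots,0)^T$ and $\mathbf y_t=(y_{t-1},\dots,y_{t-d})^T$,
$$\mathbf y_t=\Theta^{t-1}\mathbf y_1+\sum_{l=1}^{t-1}(\varepsilon_{t-l}+x_{t-l}^T\beta)\psi_l.$$
Fix $t$ with $\|\Theta^{t-1}\|_{sp}\le1/2$. Since $\mathbf y_t$ and $\mathbf y_1$ have the same finite $L^2$ norm, the display shows that this norm is $O(1)$.

The columns of $Z$ can therefore be written as
$$\zeta_i=\Psi_i\epsilon+w_i,\qquad i=0,\dots,d,$$
with $\mathcal F_0$-measurable $w_i$. For the intercept, $\Psi_0=0$ and $w_0$ is the vector of ones, which is orthogonal to $\mu$. For $i\ge1$, the matrix $\Psi_i$ is strictly lower triangular with $\psi_{l,i}$ on its $l$-th subdiagonal, so that
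$$\|\Psi_i\|_{sp}\le\sum_l|\psi_{l,i}|<\infty,\qquad\|w_i\|=O_{\mathbb P}(n^{1/4}).$$
Three applications of (4.2) give
$$\begin{aligned}\zeta_i^T\zeta_j&=\operatorname{tr}(\Psi_i^T\Psi_j)+w_i^Tw_j+O_{\mathbb P}(\sqrt{\kappa n}),\\\zeta_i^Tu&=w_i^T\mu+O_{\mathbb P}(\sqrt n)=O_{\mathbb P}(\sqrt n),\\\zeta_i^TB\epsilon&=\operatorname{tr}(\Psi_i^TB)+O_{\mathbb P}(\sqrt\kappa+\rho\sqrt n),\end{aligned}$$
where the second line uses $\operatorname{diag}(\Psi_i)=0$.

By the first line, $Z^TZ/n$ converges in probability to the block diagonal matrix with blocks $1$ and $\sum_l\psi_l\psi_l^T$. This limit is positive definite, because $(\psi_1,\dots,\psi_d)$ is triangular with unit diagonal. Thus $\|P_Za\|\le O_{\mathbb P}(n^{-1/2})\|Z^Ta\|$ uniformly in $a$, and the second line proves the first claim.

In the third line, the trace is zero for $i=0$ and otherwise equals $\sum_l\psi_{l,i}\sum_tB(t+l,t)$. Each inner sum is $o_{\mathbb P}(\sqrt n)$ by condition (iii), and is at most $\sqrt n$ in absolute value. As the $\psi_l$ are absolutely summable, the trace is $o_{\mathbb P}(\sqrt n)$. This proves the second claim. □

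*Proof of Theorem 1.* We have the identity
$$e^TBe=\epsilon^TB\epsilon+\mu^TB\mu+2(\epsilon-P_Zu)^TB\mu-2(P_Zu)^TP_ZB\epsilon+(P_Zu)^TB(P_Zu).$$
Under the hypothesis of Lemma 2, that lemma, (4.2) and $\rho=o_{\mathbb P}(1)$ reduce it to
$$Q_n(\delta)=\epsilon^TB\epsilon+\mu^TB\mu+O_{\mathbb P}(\|B\mu\|)+o_{\mathbb P}(1).\tag{4.3}$$
Under the null $\mu=0$, and Lemma 1 finishes the proof. □

### 4.2 Proof of Theorem 2

We return to the original units. Define $R_n(\eta)$ as $T_n(\eta)$ with $\delta$ in place of $|\delta|$, so that $|R_n(\eta)|\le T_n(\eta)$.

**Lemma 3 (Drift).** *Assume the hypotheses of Theorem 2 other than (v). If $\eta_n\to0$ slowly enough, then, with $R_n=R_n(\eta_n)$ and $T_n=T_n(\eta_n)$,*
$$\mu^TB\mu=\frac{h^2}{\sqrt2}\big(\varpi_n(\delta)+R_n\big)+o_{\mathbb P}(1+T_n),\qquad\|B\mu\|^2=o_{\mathbb P}(1+T_n).$$
*The sequence $\eta_n$ can be chosen to dominate any given null sequence.*

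*Proof.* Put $G=W_n-\tau_nI$ and $D=\operatorname{diag}(G)$. Then $A=G-D$ and $\|G\|=\sqrt p\,s_n$, and $\|D\|=o_{\mathbb P}(\|G\|)$ by conditions (i)–(iii). Hence $\|A\|/\|G\|\xrightarrow{P}1$ and $\|G\|_{sp}\le\|A\|_{sp}+\|D\|=o_{\mathbb P}(\|G\|)$.

Minkowski's inequality gives $\mathbb E\sum_t\mu_t^4\le16n\,\mathbb E(x_1^T\beta)^4=O(1)$. By Cauchy–Schwarz, both $\mu^TD\mu$ and $\|D\mu\|$ are then $O_{\mathbb P}(\|D\|)=o_{\mathbb P}(\|G\|)$, so $D$ can be discarded.

Let $\phi(x)=(g(x)-\tau_n)/s_n$, so that $G=s_n\phi(\underline S_n)$. For any function $f$ we have $\mu^Tf(\underline S_n)\mu=n\|\beta\|^2\int xf\,dF_{n,\beta}$. Therefore
$$\frac{\mu^TG\mu}{\|G\|}=h_n^2\int x\phi\,dF_{n,\beta},\qquad\frac{\|G\mu\|^2}{\|G\|^2}\le\frac{\|G\|_{sp}}{\|G\|}\,h_n^2\int x|\phi|\,dF_{n,\beta}.\tag{4.4}$$
The positive eigenvalues of $S_n$ and $\underline S_n$ agree, so $\int_{(0,\infty)}\phi^2\,dF_n\le1$. With $F_n$ in place of $F_{n,\beta}$, the first integral in (4.4) thus equals $\varpi_n(\delta)$, and the second is at most $\lambda_{\max}(S_n)=O_{\mathbb P}(1)$. It remains to compare the two measures.

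We first check that $\tau_n/s_n=O_{\mathbb P}(1)$. If $\varpi_n\ge a>0$ and $\lambda_{\max}(S_n)\le K$, then $\int x^2dF_n\ge a^2$, so $F_n$ gives mass at least $3a^2/(4K^2)$ to $[a/2,K]$. Some point of this interval then has $|\phi(x)|\le2K/a$. Since $g$ is bounded there and $1/s_n=O_{\mathbb P}(1)$, the claim follows.

Now fix $\eta>0$ and let $f$ be $x\phi$ or $x|\phi|$. Outside an event of arbitrarily small probability, $\lambda_{\max}(S_n)$, $1/s_n$ and $|\tau_n|/s_n$ are below a constant $K$ for large $n$. Then $f$ lies in a fixed bounded, equicontinuous family on $[\eta,K]$. Approximating it by step functions on a fixed fine grid, Assumption 2 gives
$$\int_{(\eta,\infty)}f\,d(F_{n,\beta}-F_n)\xrightarrow{P}0.$$
By a diagonal argument, this remains true along a sequence $\eta_n\to0$, which may be taken to decrease as slowly as we wish.

On $(0,\eta_n]$, the integrals of $x\phi$ and $x|\phi|$ under $F_n$ are at most $\eta_n$ in absolute value. Under $F_{n,\beta}$ they equal $R_n+O_{\mathbb P}(\eta_n)$ and $T_n+O_{\mathbb P}(\eta_n)$. So the two integrals in (4.4) are $\varpi_n(\delta)+R_n+o_{\mathbb P}(1)$ and $T_n+O_{\mathbb P}(1)$, which proves the lemma. □

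*Proof of Theorem 2.* By (2.4) and conditions (i) and (iv), $\mathbb E(x_t^T\beta/\sigma_n)^2=O(n^{-1/2})$. Hence (4.3) applies after rescaling. With $N_n=\epsilon^TB\epsilon/\sigma_n^2$, it combines with Lemma 3 to give
$$\frac1{\sigma_n^2}\Big(Q_n(\delta)-\frac{h^2}{\sqrt2}\varpi_n(\delta)\Big)=N_n+\frac{h^2R_n}{\sqrt2\,\sigma_n^2}+o_{\mathbb P}(1+T_n).\tag{4.5}$$
Condition (v) makes the last two terms $o_{\mathbb P}(1)$, and $N_n\Rightarrow\mathcal N(0,1)$ by Lemma 1. □

### 4.3 Proofs of Proposition 1 and Corollary 1

*Proof of Proposition 1.* Since $T_n(\eta)$ increases with $\eta$, it suffices to treat the sequences supplied by Lemma 3. Expansion (4.5) did not use (v), and now $R_n=T_n$. Its left side is therefore at least $N_n+aT_n+o_{\mathbb P}(1)$ for some constant $a>0$. If this left side has the same limit in distribution as $N_n$, then
$$\mathbb E\big[\arctan(N_n+aT_n)-\arctan N_n\big]\to0.$$
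The integrand is non-negative and $N_n$ is tight, so $T_n\xrightarrow{P}0$. □

*Proof of Corollary 1.* Lemma 2 gives $\|e-\epsilon\|/\sigma_n=O_{\mathbb P}(n^{1/4})$, and (4.2) gives $\|\epsilon\|^2/(n\sigma_n^2)\xrightarrow{P}1$. Thus $\widehat\sigma^2/\sigma_n^2\xrightarrow{P}1$. The limits in Theorems 1 and 2 are uniform in the threshold, and $\varpi_n(\delta)$ is a function of $X$. The claims therefore hold given $\mathcal F_0$, and hence given $X$ by bounded convergence. □
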